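\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathbf A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\ub}{\underline b}
\newcommand{\bq}{\bar q}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent{\it #1}}

\title{Time-inconsistent singular control problems:\\ General verification, uniqueness under a shape condition,\\ and accessible mild thresholds}
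\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider downward singular control of a one-dimensional diffusion under weighted discounting, in the game-theoretic model of Bodnariu, Lindensj\"o and Rodosthenous. A strategy consists of finitely many intervals of singular action and a control rate that may explode at the highest threshold. The distribution of the discount rate is arbitrary, subject to finite moments of orders $-1$ and $2$.
We first remove from their verification theorem the regularity and domination hypotheses on the expected costs, the connectedness of the singular action region, and the restriction on the speed of explosion.
We then solve the problem on the half-line under a shape condition: the drift is non-positive, the sum of running cost and drift is smooth, increasing, strictly convex and superlinear with initial slope below the mean discount rate, and two explicit ratios are monotone. Exactly one strategy in the class is then an equilibrium, and a single inequality decides whether it is a Skorokhod reflection or has an exploding rate.
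For a driftless geometric Brownian motion with quadratic cost and two equally likely discount rates, we obtain the complete phase diagram. It contains an open parameter range in which the equilibrium rate explodes at a threshold that the state can nevertheless reach. In this range the original strategy class contains no equilibrium.
\end{abstract}

\section{Introduction}

This paper concerns a controller who pays a running cost that increases with the level of a one-dimensional diffusion, and who can lower this level at unit cost. Future costs are discounted by a mixture $h(t)=\int e^{-qt}dF(q)$ of exponentials, that is, by a weighted discount function in the sense of \cite{EWZ}. Inventory management is the guiding example.

Unless $F$ is degenerate, a plan that is optimal today need not be optimal tomorrow. Following Strotz \cite{Strotz}, one therefore looks for an equilibrium between the controller's successive selves. We use weak equilibria: no self can gain, to first order, by deviating while the state stays in a small neighbourhood of its current value.

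Liang, Luo and Yuan \cite{LLY} developed an equilibrium theory for singular controls of reflection type. Recent extensions treat a running minimum \cite{DGLL}, ambiguity about the discount rate \cite{CGLL}, an additional regular control \cite{JLL} and regime switching \cite{ChGLL}. These papers prove verification theorems and construct barrier equilibria in particular models. For regular controls, relaxed equilibria are obtained in \cite{WYZZ}. In stopping problems with weighted discounting, smooth pasting can fail to give an equilibrium \cite{TWZ}, and randomisation can restore existence \cite{BCL}.

The closest work, and our starting point, is that of Bodnariu, Lindensj\"o and Rodosthenous \cite{BLR}. In addition to reflection at a \emph{strong threshold}, they allow a control rate that explodes at a \emph{mild threshold}, quickly enough to make it inaccessible. Their main result \cite[Theorem 4.4]{BLR} characterises equilibria among strategies whose singular action region is one interval. It assumes that a family of boundary value problems has smooth solutions obeying a domination condition. For a geometric Brownian motion with quadratic cost and two equally likely discount rates, they find a strong threshold equilibrium if the rates are close, and a mild one if they are far apart. This leaves open the intermediate range, other models and discount functions, and uniqueness. To our knowledge the later work does not address these questions.

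Our contributions are the following.
\begin{enumerate}[(i)]
\item Under the standing assumptions of \cite{BLR} alone, we characterise equilibria among all admissible strategies with finitely many intervals of singular action (Theorem \ref{thm:ver}). The rate may be measurable, and may explode at any speed at the highest threshold. The regularity of the expected costs is proved rather than assumed.

\item Under a shape condition on the coefficients (Assumption \ref{ass:shape}), this class contains exactly one equilibrium (Theorem \ref{thm:main}). It has a single threshold, and an explicit inequality decides whether the threshold is strong or mild. The condition holds, for every $F$ allowed in \cite{BLR}, for all costs $x^\nu$ with $\nu>1$ and all driftless diffusions on $(0,\infty)$ with $\sigma(x)/x$ non-increasing.

\item We solve the inventory problem of \cite{BLR} for all parameters (Theorems \ref{thm:gbm} and \ref{thm:two}). Between their two regimes there is always a third, in which the mild threshold is accessible. There, no strategy admitted in \cite{BLR} is an equilibrium.
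\end{enumerate}
Uniqueness is asserted within the class of Definition \ref{def:str}. Strategies with skew points, as used for a two-player game in \cite{CL}, are not considered.

The idea behind (ii) is to work with $Q=\int q\,w_q\,dF(q)$, where $w_q$ is the expected cost at discount rate $q$. A renewal identity for $h$ gives a closed nonlocal equation for $Q$ with a positive kernel. We read this equation as an obstacle problem whose multiplier determines the control rate, and it then defines an order-preserving map. The renewal identity is a continuous-time relative of the representation of discounting as altruism towards future selves in \cite{SW}. Lattice fixed points were used for singular control games in \cite{DF}.

Sections \ref{sec:model} and \ref{sec:adm} describe the model, the strategies and the equilibria. Section \ref{sec:ver} contains the verification theorem, Section \ref{sec:main} the existence and uniqueness theorem, and Section \ref{sec:case} the case studies. Three auxiliary lemmas are proved in the Appendix.

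\section{Problem formulation}\label{sec:model}

\subsection{The mathematical model}

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions, and let $-\infty\le l<r\le\infty$. A \emph{control} is an adapted, non-decreasing, right-continuous process $D$ with $D_{0-}=0$ that never moves the state
\begin{equation}\label{X}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t-dD_t,\qquad X_{0-}=x\in(l,r),
\end{equation}
below $l$. If $X$ reaches $l$, both $X$ and $D$ stay constant afterwards. Our two standing assumptions are those of \cite{BLR}.

\begin{assumption}[Standing assumption]
The coefficients $\mu$ and $\sigma$ are Lipschitz, $\sigma>0$ on $(l,r)$, and the uncontrolled process does not reach $r$. The running cost $f:[l,r)\to[0,\infty)$ is continuous and non-decreasing.
\end{assumption}

For a function $u\ge0$ we write
\[
g:=f+\mu,\qquad \A\eta:=\tfrac12\sigma^2\eta''+\mu\eta',\qquad \A^u\eta:=\A\eta-u\eta',\qquad
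s_u'(x):=\exp\int^x\frac{2(u-\mu)}{\sigma^2},
\]
and $s':=s_0'$ is the scale density of the uncontrolled process.

\subsection{The time-inconsistent cost criterion}

Let $Y_t:=\int_0^tf(X_s)\,ds+D_t$ be the accumulated cost. The expected cost at rate $q$ is $\E_x\int_{[0,\infty)}e^{-qt}dY_t$, and the controller's criterion is $\E_x\int_{[0,\infty)}h(t)\,dY_t$ with $h(t):=\int e^{-qt}dF(q)$.

\begin{assumption}[Standing assumption]
$F$ is a probability distribution on $(0,\infty)$ with $\int(q^{-1}+q^2)\,dF(q)<\infty$.
\end{assumption}

Set
\[
\bq:=\int q\,dF(q),\qquad p:=\frac1{\bq}\int q^2\,dF(q),\qquad k:=-h'.
\]
The following renewal identities are proved in the Appendix.

\begin{lemma}\label{lem:renew}
There is a measure $\Lambda\ge0$ on $(0,\infty)$ of total mass $p-\bq$ such that, with $\pi(t):=\int\rho e^{-\rho t}\Lambda(d\rho)$ and $\bar\pi(t):=\int e^{-\rho t}\Lambda(d\rho)$,
\[
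-k'=pk-\pi*k,\qquad \bq h=k+\bar\pi*k .
\]
\end{lemma}

\section{Admissible controls \& Equilibrium definition}\label{sec:adm}

\subsection{Generalised threshold control strategies}

\begin{definition}\label{def:str}
A strategy is a pair $(u,\cS)$. The strong action region is
\[
\cS=\bigcup_{i=1}^{n-1}[b_i,a_i]\cup[b_n,r),\qquad l=:a_0\le b_1\le a_1<b_2\le\dots<b_n\le r .
\]
Here $b_1=l$ is allowed only if $l$ is finite, and $a_1>l$ if $n\geq2$. The rate $u:(l,r)\to[0,\infty)$ is Borel, vanishes on $\cS$, and is bounded on compact subsets of $(l,b_n)$.

The state jumps to $b_i$ if it starts in $(b_i,a_i]$ or arrives at $a_i$ from above. It then stays at or below $b_i$, and while it moves in $(a_{i-1},b_i]$,
\begin{equation}\label{D}
dD_t=u(X_t)\,dt+dL_t,
\end{equation}
where $L$ is continuous, non-decreasing, and grows only when $X=b_i$.
\end{definition}

We identify rates that agree almost everywhere. For a strategy, put
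\begin{equation}\label{costs}
w_q(x):=\E_x\int_{[0,\infty)}e^{-qt}dY_t,\qquad V:=\int w_q\,dF,\qquad Q:=\int qw_q\,dF,\qquad Q_2:=\int q^2w_q\,dF .
\end{equation}
The index of $w_q$ always lies in ${\rm supp}(F)\setminus\{0\}$, and $w_q(l)=f(l)/q$. The strategy is \emph{admissible} if, for each $x<b_n$, equation \eqref{X} has a unique strong solution and $w_q(x)$ and $V(x)$ are finite. As in \cite{BLR}, we use the strong Markov property that results from uniqueness, and we define the remaining values by a limit:
\begin{equation}\label{limit}
w_q(x):=x-b_n+w_q(b_n-),\qquad x\in[b_n,r).
\end{equation}
If $b_n=l$, read $w_q(l)$ for $w_q(b_n-)$. Lemma \ref{lem:reg} shows that the limit exists.

When $\cS=[b,r)$, the threshold $b$ is called \emph{strong} if $u=0$ and \emph{mild} if $u(b-)=\infty$. In \cite{BLR} the rate is c\`adl\`ag, and it is either locally bounded on $(l,r)$ or explodes fast enough to make $b_n$ inaccessible. Our class contains theirs, and it also contains mild thresholds that are \emph{accessible}.

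\subsection{Equilibrium}

Fix an admissible strategy with costs \eqref{costs}, and a point $x\in(l,r)$. For another control $D$ with state $X$, let $\theta_\eps$ be the exit time of $X$ from $(x-\eps,x+\eps)$. We call $D$ a \emph{continuous deviation} at $x$ if it has no jump on $[0,\theta_\eps]$ for small $\eps$. The gain from using it until $\theta_\eps$ is
\[
\Gamma_\eps:=V(x)-\E_x\Big[\int_0^{\theta_\eps}h(t)\,dY_t+\int e^{-q\theta_\eps}w_q(X_{\theta_\eps})\,dF(q)\Big].
\]

\begin{definition}[Equilibrium]\label{def:eq}
An admissible strategy is an equilibrium if the following hold.
\begin{enumerate}
\item[\rm(E1)] $V(x)\le V(y)+x-y$ for all real $y$ and $x$ with $l\le y<x<r$.
\item[\rm(E2)] $\limsup_{\eps\downarrow0}\Gamma_\eps/\E_x[\theta_\eps]\le0$ for all $x\in(l,r)$ and all continuous deviations at $x$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:same}
This is the definition in \cite{BLR}, except that there {\rm(E2)} is tested only against threshold strategies, including $D=0$. The necessity part of Theorem \ref{thm:ver} uses only {\rm(E1)} and $D=0$. Hence the two definitions are equivalent.
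\end{remark}

\section{A verification theorem for generalised threshold control strategies}\label{sec:ver}

We first show that admissibility implies all the regularity that is needed. A function is called \emph{regular} on an interval $I$ if it is $\mathcal C^1$, with absolutely continuous derivative, on each compact subinterval of $\overline I\cap(l,r)$. For a given strategy define
\[
R_\rho\varphi(x):=\E_x\int_0^\infty\rho e^{-\rho t}\varphi(X_t)\,dt,\qquad \cP\varphi:=\int R_\rho\varphi\,\Lambda(d\rho),\qquad H(x,\xi):=\frac{2s_u'(x)}{\sigma^2(\xi)s_u'(\xi)} .
\]

\begin{lemma}\label{lem:reg}
Let $(u,\cS)$ be admissible. The limits \eqref{limit} exist, and $w_q,V,Q,Q_2$ are finite and continuous on $(l,r)$. On each non-empty interval $I=(a_{i-1},b_i)$ the functions $w_q,V,Q$ are regular, and almost everywhere
\begin{equation}\label{odes}
\A^uw_q+f+u=qw_q,\qquad \A^uV+f+u=Q,\qquad \A^uQ+\bq(f+u)=Q_2 .
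\end{equation}
If $b_i<r$, then $w_q'(b_i-)=V'(b_i-)=1$, $Q'(b_i-)=\bq$, and
\begin{equation}\label{Vprime}
V'(x)-1=\int_x^{b_i}H(x,\xi)\,(g-Q)(\xi)\,d\xi,\qquad x\in I .
\end{equation}
For bounded Borel $\varphi$, the function $R_\rho\varphi$ is regular on $I$ and satisfies $(\rho-\A^u)R_\rho\varphi=\rho\varphi$, with $(R_\rho\varphi)'(b_i-)=0$ if $b_i<r$.
\end{lemma}

\begin{proof}
Fix a compact interval $J=[y,z]\subset\overline I\cap(l,r)$. If $b_i<r$, take $z=b_i$ and set $\partial J:=\{y\}$. Otherwise set $\partial J:=\{y,z\}$.

\step{Step 1. A boundary value problem.}
Let $q\ge0$ and let $\varphi$ be bounded and Borel. We claim that the problem
\begin{equation}\label{bvp}
(q-\A^u)\eta=\varphi\ \text{ a.e. on }J,\qquad \eta\text{ prescribed on }\partial J,\qquad \eta'(z)=0\text{ if }z=b_i,
\end{equation}
has a regular solution. If $b_i=r$, the coefficients are bounded on $J$ and this is classical.

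Let $z=b_i$. Since $u\ge0$, the kernel $H$ is bounded on $\{y\le x\le\xi<z\}$. The Volterra equation
\begin{equation}\label{volt}
\eta'(x)=\int_x^zH(x,\xi)\,(\varphi-q\eta)(\xi)\,d\xi
\end{equation}
therefore has a unique solution in $\mathcal C^1(J)$ for each value of $\eta(z)$. For $\varphi=0$ and $\eta(z)=1$ the solution is at least $1$, so we may prescribe $\eta(y)$ instead. The identity $2us_u'=\sigma^2s_u''+2\mu s_u'$ shows that $\int_y^\xi u(x)H(x,\xi)\,dx$ is bounded in $\xi$. Thus $u\eta'$, and with it $\eta''$, is integrable on $J$. This proves the claim.

\step{Step 2. Identification.}
Let $\tau$ be the first time at which $X_{t-}\in\partial J$. By the occupation times formula, $X$ spends no time in Lebesgue null subsets of $J$. The It\^o--Tanaka formula gives, for $x\in J\setminus\{b_n\}$,
\begin{equation}\label{FK}
\eta(x)=\E_x\Big[\int_0^\tau e^{-qt}\varphi(X_t)\,dt+e^{-q\tau}\eta(X_{\tau-})\Big].
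\end{equation}
For $q=0$ one first takes $\varphi=1$ and stops at $\tau\wedge t$ to see that $\E_x\tau<\infty$. Now take $\varphi(x)=g(x)-qx$ and add the It\^o formula for $e^{-qt}X_t$. This yields
\[
\eta(x)+x=\E_x\Big[\int_{[0,\tau)}e^{-qt}dY_t+e^{-q\tau}\big(\eta(X_{\tau-})+X_{\tau-}\big)\Big].
\]
If $\eta$ has the boundary values of $w_q(x)-x$, the right-hand side is $w_q(x)$ by the strong Markov property. This proves the assertions about $w_q$. Those about $R_\rho\varphi$ follow from \eqref{FK} in the same way.

\step{Step 3. Integration over $q$.}
The last display with $q=0$ shows that $\E_xY_{\tau-}$ is bounded on $J$. Hence $\max_Jw_q\le C+\max_{\partial J}w_q$, with $C$ independent of $q$. The values on $\partial J$ are $F$-integrable and non-increasing in $q$, and $F$ has a second moment. Therefore $\int(1+q^2)\max_Jw_q\,dF<\infty$, and $V,Q,Q_2$ are finite and continuous.

The function $w_q(x)-x$ solves \eqref{bvp} with discount rate $0$ and source $g-qw_q$. Integrate the corresponding formula \eqref{FK} against $dF$ and against $q\,dF$. It follows that $V(x)-x$ and $Q(x)-\bq x$ are the solutions with discount rate $0$ and sources $g-Q$ and $\bq g-Q_2$. This gives the remaining assertions, \eqref{Vprime} being a case of \eqref{volt}.
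\end{proof}

The next lemma closes the system \eqref{odes}.

\begin{lemma}\label{lem:closed}
For an admissible strategy we have, on $(l,r)\setminus\cS$,
\begin{equation}\label{VQ}
Q_2=pQ-\cP Q,\qquad \bq V=Q+\int\rho^{-1}R_\rho Q\,\Lambda(d\rho).
\end{equation}
Consequently, almost everywhere on this set,
\begin{equation}\label{Qeq}
(p-\A^u)Q=\bq(f+u)+\cP Q .
\end{equation}
\end{lemma}

\begin{proof}
The Markov property gives $\E_xQ(X_s)=\E_x\int_{(s,\infty)}k(t-s)\,dY_t$ for almost every $s$. Integrating against $\pi(s)\,ds$ gives $\cP Q(x)=\E_x\int(\pi*k)\,dY$. Integrating against $\bar\pi(s)\,ds$ gives $\int\rho^{-1}R_\rho Q(x)\,\Lambda(d\rho)=\E_x\int(\bar\pi*k)\,dY$. Now apply Lemma \ref{lem:renew} and \eqref{odes}.
\end{proof}

\begin{theorem}[Verification]\label{thm:ver}
An admissible strategy $(u,\cS)$ is an equilibrium if and only if
\begin{enumerate}
\item[\rm(I)] $V\in\mathcal C^1(l,r)$, $V'\le1$, and $V(l+)\le V(l)$ when $l$ is finite;
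\item[\rm(II)] $V'=1$ almost everywhere on $\{u>0\}$;
\item[\rm(III)] $Q\le g$ in the interior of $\cS$.
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec:verproof}. In the setting of \cite[Theorem 4.4]{BLR}, the properties $V\in\mathcal C^1$ and $V(l+)=V(l)$ follow from the hypotheses and $u$ is c\`adl\`ag. Then (I)--(III) reduce to the three conditions given there.

The following consequence extends the smooth fit result of \cite{BLR}. It also shows that, for differentiable $g$, a mild equilibrium threshold must solve $g'(b)=\bq$, an equation that involves neither $\sigma$ nor any feature of $F$ other than its mean.

\begin{corollary}\label{cor}
Let $(u,\cS)$ be an equilibrium.
\begin{enumerate}[\rm(i)]
\item Outside $\cS$, $V$ is $\mathcal C^2$ and $\A V=Q-f$. Moreover $Q=g$ almost everywhere on $\{u>0\}$.
\item If $a_{i-1}<y<b_i<r$ and $Q\le g$ on $[y,b_i]$, then $Q=g$ on $[y,b_i]$.
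\item If $l<b_i<r$, then $Q(b_i)=g(b_i)$ and $V''(b_i-)=0$. If $g'(b_i)$ exists, then $g'(b_i)\ge\bq$, with equality unless $u=0$ almost everywhere on a left neighbourhood of $b_i$.
\end{enumerate}
\end{corollary}

\begin{proof}
By (II) and \eqref{odes}, outside $\cS$ we have
\begin{equation}\label{Vpp}
\tfrac12\sigma^2V''+\mu(V'-1)=Q-g .
\end{equation}
Since $V''=0$ almost everywhere on $\{V'=1\}$, (i) follows. Part (ii) follows from \eqref{Vprime} and $V'(y)\le1$.

By (ii), $Q-g$ cannot be negative throughout a left neighbourhood of $b_i$. Hence $Q(b_i)\ge g(b_i)$. Strict inequality contradicts (III) if $b_i$ is not isolated in $\cS$. If $b_i$ is isolated, strict inequality and \eqref{Vpp} give $V'>1$ to the right of $b_i$, contradicting (I). Thus $Q(b_i)=g(b_i)$ and $V''(b_i-)=0$. The first observation now gives $\bq-g'(b_i)=(Q-g)'(b_i-)\le0$. If $u$ does not vanish almost everywhere near $b_i-$, then zeros of $Q-g$ accumulate at $b_i$ by (i), and equality holds.
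\end{proof}

\subsection{Proof of Theorem \ref{thm:ver}}\label{sec:verproof}

\step{Step 1. Expansion of the gain.}
Fix a continuous deviation at $x$ and write $\theta=\theta_\eps$. We show that
\begin{equation}\label{gain}
\Gamma_\eps=V(x)-\E_x[V(X_\theta)+D_\theta]+(Q-f)(x)\,\E_x\theta+o(\E_x\theta).
\end{equation}
Before $\theta$, the control can only increase $(x+\eps-X)^2$. The drift of this process is therefore at least $\sigma^2-4\eps|\mu|$, which is bounded away from zero for small $\eps$. Hence $\E_x[\theta-t\mid\mathcal F_t]\le C\eps^2$ on $\{\theta>t\}$. Integrating over $t$ gives $\E_x\theta^2\le2C\eps^2\E_x\theta$ (compare \cite[Lemma A.5]{ChL} for uncontrolled diffusions). Integration by parts then gives
\[
\E_x\int_0^\theta t\,dD_t=\E_x\Big[-\theta(X_\theta-x)+\int_0^\theta\big(X_t-x+t\mu(X_t)\big)dt\Big]=O(\eps)\,\E_x\theta .
\]
We also have $0\le1-h(t)\le\bq t$ and
\[
0\le\int e^{-q\theta}w_q(X_\theta)\,dF-V(X_\theta)+\theta Q(X_\theta)\le\tfrac12\theta^2Q_2(X_\theta).
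\]
Since $f$, $Q$ and $Q_2$ are continuous, \eqref{gain} follows.

\step{Step 2. Sufficiency.}
Condition (I) gives (E1). By Lemma \ref{lem:reg} and (I)--(III), $V'$ is locally absolutely continuous on $(l,r)$ and $\A V\ge Q-f$ almost everywhere. The It\^o--Tanaka formula gives
\[
\E_x[V(X_\theta)+D_\theta]-V(x)=\E_x\int_0^\theta\big\{\A V(X_t)\,dt+(1-V'(X_t))\,dD_t\big\}\ge\E_x\int_0^\theta(Q-f)(X_t)\,dt .
\]
Together with \eqref{gain}, this proves (E2).

\step{Step 3. Necessity.}
By (E1), all one-sided derivatives of $V$ are at most $1$, and $V(l+)\le V(l)$ if $l$ is finite. Take $D=0$. Then $|X_\theta-x|=\eps$, $\E_x\theta\sim\eps^2/\sigma^2(x)$ and $\E_x[X_\theta-x]=(\mu(x)+o(1))\E_x\theta$.

By Lemma \ref{lem:reg}, $V'$ can jump only at a point $a_i$ with $1\le i<n$, where $V'(a_i-)=1$. At such a point \eqref{gain} gives $\Gamma_\eps=\frac12(1-V'(a_i+))\eps+o(\eps)$. So (E2) forces $V'(a_i+)=1$, which proves (I).

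Wherever $V'$ is differentiable, Taylor's formula and \eqref{gain} give $\Gamma_\eps/\E_x\theta\to(Q-f-\A V)(x)$. This limit equals $u(1-V')$ almost everywhere outside $\cS$, and it equals $Q-g$ in the interior of $\cS$. Hence (E2) implies (II) and (III). \qed

\section{Existence, uniqueness and type of the equilibrium}\label{sec:main}

From now on $(l,r)=(0,\infty)$. Adding a constant to $f$ changes neither (E1) nor $\Gamma_\eps$. Since we shall assume $\mu\le0$, we may normalise $f$ so that
\[
c:=f(0)=-\mu(0+)\ge0,\qquad\text{that is,}\qquad g(0)=0 .
\]

\begin{assumption}[Shape condition]\label{ass:shape}
The state space is $(0,\infty)$ and $\mu\le0$. With the above normalisation:
\begin{enumerate}[\rm(i)]
\item $g\in\mathcal C^2(0,\infty)$, $g''$ is positive and locally Lipschitz, $0\le g'(0+)<\bq$ and $g'(\infty)=\infty$;
\item $\A g/g$ is non-increasing and $\mu/g$ is non-decreasing.
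\end{enumerate}
\end{assumption}

For example, let $\mu(x)=-\alpha x$ and $f(x)=\alpha x+\alpha'x^\nu$ with $\alpha\ge0$, $\alpha'>0$ and $\nu>1$, and let $\sigma(x)/x$ be non-increasing. Then the assumption holds for every $F$. This family includes geometric Brownian motions, as well as Brownian motions and Ornstein--Uhlenbeck processes absorbed at $0$.

Put $\ell(x):=c+\bq x$, and define $0<\beta<B$ by
\[
g'(\beta)=\bq,\qquad g(B)=\ell(B).
\]
Note that $g<\ell$ on $(0,B)$ and $g>\ell$ on $(B,\infty)$. Let $Q_\beta$ be the function $Q$ of the strategy $(0,[\beta,\infty))$, that is, of plain reflection at $\beta$.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:shape}, exactly one admissible strategy is an equilibrium. It has the form $(u^*,[b^*,\infty))$ with $\beta\le b^*\le B$.
\begin{enumerate}[\rm(a)]
\item If $Q_\beta(\beta)\ge g(\beta)$, then $u^*=0$, so the threshold is strong.
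\item If $Q_\beta(\beta)<g(\beta)$, then $b^*=\beta$ and the threshold is mild. There is $\ub\in[0,\beta)$ such that $u^*=0$ on $(0,\ub)$, while $u^*$ is positive, continuous and strictly increasing on $(\ub,\beta)$. As $x\uparrow\beta$,
\begin{equation}\label{kappa}
\frac{2u^*(x)}{\sigma^2(x)}=\frac{\kappa}{\beta-x}+O(1),\qquad
\kappa:=\frac{2\big(Q_2(\beta)-\bq g(\beta)\big)}{\sigma^2(\beta)g''(\beta)}-1>0,
\end{equation}
where $Q_2$ belongs to the equilibrium. From any $x\in(0,\beta)$ the control is absolutely continuous. The state reaches $\beta$ with positive probability if $\kappa<1$, and with probability zero if $\kappa\ge1$.
\end{enumerate}
\end{theorem}

By \eqref{kappa}, the distance $\beta-X$ has near zero the drift singularity of a Bessel process of dimension $1+\kappa$. The mild thresholds of \cite{BLR} correspond to dimensions of at least two. Remark \ref{rem:needed} shows that the theorem is false without Assumption \ref{ass:shape}(ii).

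\subsection{Proof of Theorem \ref{thm:main}}

We construct an order-preserving map whose fixed points give equilibria, and then compare an arbitrary equilibrium with the greatest fixed point. We use Tarski's theorem \cite{Tarski} in this form: an order-preserving map $T$ of a complete lattice into itself has a greatest fixed point, which lies above every $K$ with $K\le TK$, and a least fixed point, which lies below every $K$ with $TK\le K$.

\subsubsection{Preliminaries}

Write $R^{u,b}_\rho$ and $\cP^{u,b}$ for the operators of the strategy $(u,[b,\infty))$. The functions they produce are extended continuously by a constant on $[b,\infty)$. Since $\mu\le0$, every control satisfies $\E_x[X_t+D_t]\le x$. Hence
\begin{equation}\label{Rbound}
c\le\varphi\le\ell\ \text{ on }[0,b]\quad\Longrightarrow\quad c\le R^{u,b}_\rho\varphi\le\ell .
\end{equation}
Functions between $c$ and $\ell$ are given the value $c$ at $0$, where they are then continuous. The next two lemmas are proved in the Appendix.

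\begin{lemma}\label{lem:adm}
Let $0<b<\infty$ and let $u\ge0$ be non-decreasing on $(0,b)$. Then $(u,[b,\infty))$ is admissible, and its functions $w_q,V,Q$ are continuous at $0$. If $\int^bu=\infty$, then $L=0$ in \eqref{D}.
\end{lemma}

\begin{lemma}\label{lem:max}
Let $0\le y<b<\infty$ and $\rho>0$, and let $u\ge0$ be locally bounded on $(y,b)$. Let $\eta$ be continuous on $[y,b]$ and regular on $(y,b)$, with $\eta(b)\le0$ or $\eta'(b)\le0$.
\begin{enumerate}[\rm(i)]
\item If $\eta(y)\le0$ and $(\rho-\A^u)\eta\le0$ a.e. on $\{\eta>0\}$, then $\eta\le0$.
\item If $\eta(y)\ge0$ and $(\rho-\A^u)\eta$ is a.e. a positive function times a non-increasing function, then there are no points $x_1<x_2$ with $\eta(x_1)<0<\eta(x_2)$.
\item Let $y=0$ and let $(u,[b,\infty))$ be admissible. If $\eta(0)\le0$ and $(p-\A^u)\eta\le\cP^{u,b}\eta$ a.e., then $\eta\le0$.
\end{enumerate}
\end{lemma}

We also need two ways of comparing strategies.

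\begin{lemma}\label{lem:two}
Let $(u,[b,\infty))$ and $(\tilde u,[\tilde b,\infty))$ be admissible, with $0<b\le\tilde b<\infty$.
\begin{enumerate}[\rm(i)]
\item Let $U$ and $\tilde U$ be Borel functions between $c$ and $\ell$. Suppose that $U\le\tilde U$ and $u\ge\tilde u$ a.e. on $(0,b)$, and that $R^{\tilde u,\tilde b}_\rho\tilde U$ is non-decreasing. Then $R^{u,b}_\rho U\le R^{\tilde u,\tilde b}_\rho\tilde U$.
\item Suppose that the costs $V,\tilde V$ of the two strategies are continuous at $0$ and that $\tilde V'(b)\le1$. Suppose that on $(0,b)$
\[
\A V=Q-f,\qquad \A\tilde V=\tilde Q-f,\qquad Q\le\tilde Q,\qquad R^{u,b}_\rho Q\le R^{\tilde u,\tilde b}_\rho\tilde Q\quad(\rho>0).
\]
Then $V=\tilde V$, $Q=\tilde Q$ and $\cP^{u,b}Q=\cP^{\tilde u,\tilde b}\tilde Q$ on $(0,b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $E$ and $\tilde E$ be the two resolvents and $\eta:=E-\tilde E$. Then $\eta(0)=0$, $\eta'(b)\le0$ and $(\rho-\A^u)\eta=\rho(U-\tilde U)-(u-\tilde u)\tilde E'\le0$. Lemma \ref{lem:max}(i) gives $\eta\le0$ on $[0,b]$, and $\eta$ is non-increasing beyond $b$.

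(ii) Let $\Delta:=\tilde V-V$. By \eqref{VQ}, $\Delta\ge0$. On the other hand $\A\Delta\ge0$, so $\Delta'/s'$ is non-decreasing. As $\Delta'(b)\le0$ and $\Delta(0)=0$, we get $\Delta\le0$. Thus $\Delta=0$, and so $Q=\tilde Q$. By \eqref{VQ}, at each point the two resolvents agree for $\Lambda$-almost every $\rho$.
\end{proof}

\subsubsection{An obstacle problem}

Let $\cK$ be the set of functions $K$ on $(0,B]$ such that
\[
K\text{ is non-decreasing},\qquad K/g\text{ is non-increasing},\qquad (p-\bq)c\le K\le(p-\bq)\ell .
\]
Both bounds belong to $\cK$, because $g$ and $g(x)/x$ are increasing. The set $\cK$ is closed under pointwise suprema and infima, so it is a complete lattice. Its elements are locally Lipschitz.

Fix $K\in\cK$, which stands in for the term $\cP Q$ in \eqref{Qeq}. Define
\[
m_K:=(p-\A)g-\bq f-K,\qquad\text{so that}\qquad \frac{m_K}{g}=p-\bq-\frac{\A g}{g}+\bq\,\frac{\mu}{g}-\frac Kg .
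\]
By Assumption \ref{ass:shape}(ii), $m_K/g$ is non-decreasing. On $(0,B]$ we have
\begin{equation}\label{barrier}
(p-\A)c\le\bq f+K\le(p-\A)\ell,\qquad (p-\A)x\ge0 .
\end{equation}
Solve Dirichlet problems on $[1/j,B]$ between these barriers and let $j\to\infty$ along a subsequence. This gives $G,\psi\in\mathcal C^2(0,B]$ with
\begin{gather*}
(p-\A)G=\bq f+K,\qquad c\le G\le\ell,\qquad G(B)=\ell(B),\\
(p-\A)\psi=0,\qquad 0\le\psi(x)\le x,\qquad \psi(B)=B .
\end{gather*}
If $\psi(y)=0$ or $\psi'(y)\le0$ for some $y>0$, Lemma \ref{lem:max}(i) would make $\psi$ vanish on $(0,y]$, and hence everywhere. So $\psi>0$ and $\psi'>0$.

As is customary in one-dimensional optimal stopping (see e.g. \cite{DK}), we study the ratio $\Theta:=(g-G)/\psi$. It satisfies $\Theta(B)=0$.

\begin{lemma}\label{lem:ub}
There is $\ub=\ub_K\in[0,B]$ such that $\Theta'\ge0$ on $(0,\ub]$, while $\Theta'<0$ and $m_K>0$ on $(\ub,B]$. If $\ub=0$, then $c=0$.
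\end{lemma}

\begin{proof}
The function $Z:=\psi^2\Theta'/s'$ satisfies $Z'=-2\psi m_K/(\sigma^2s')$. It is therefore non-decreasing on the initial interval where $m_K\le0$, and strictly decreasing afterwards. It suffices to show that $Z(0+)\ge0$.

Suppose not. Since $\psi'/s'$ is increasing, there are then $x_0,\delta>0$ with $\Theta'\le-\delta\psi'/\psi^2$ on $(0,x_0)$. Integration gives
\[
(g-G)(x)\ge\Theta(x_0)\psi(x)+\delta\big(1-\psi(x)/\psi(x_0)\big)\longrightarrow\delta\qquad(x\downarrow0).
\]
This contradicts $(g-G)(0+)=-c\le0$. Finally, if $\ub=0$, then $\Theta\ge\Theta(B)=0$. Hence $g\ge G\ge c$, and so $c=0$.
\end{proof}

For $y\in[\beta,B]$ define $U^y$ on $(0,y]$ by
\[
U^y:=G+\Theta(y\wedge\ub)\,\psi\ \text{ on }(0,y\wedge\ub],\qquad U^y:=g\ \text{ on }(\ub,y].
\]
By Lemma \ref{lem:ub}, $U^y$ is regular, $U^y(x)$ is non-decreasing in $y\ge x$, and
\begin{equation}\label{Uy}
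U^y\ge g,\qquad U^y(0+)=c,\qquad U^y(y)=g(y),\qquad (p-\A)U^y=\bq f+K+m_K\mathbf 1_{(\ub,y)} .
\end{equation}
The terminal slope
\[
\chi(y):=(U^y)'(y)=g'(y)-\psi(y)\,\Theta'(y)^+
\]
is continuous in $y$, and $\chi(\beta)\le\bq$. Lemma \ref{lem:max}(i) and \eqref{barrier} give $U^B\le\ell$, with equality at $B$, so $\chi(B)\ge\bq$. We define
\begin{equation}\label{bK}
b_K:=\max\{y\in[\beta,B]:\chi(y)\le\bq\},\qquad U_K:=U^{b_K},\qquad u_K:=\frac{m_K}{\bq-g'}\,\mathbf 1_{(\ub,\beta)} .
\end{equation}
Then $U_K'(b_K)=\bq$. Since $\chi=g'$ to the right of $\ub$, there are two cases:
\[
\ub<\beta=b_K\ \text{ and }\ u_K\ne0,\qquad\text{or}\qquad \beta\le b_K\le\ub\ \text{ and }\ u_K=0 .
\]
Because $m_K/g$, $g$ and $g'$ are non-decreasing, so are $u_K$ and $u_Kg'/g$ on $(0,b_K)$. In particular, Lemma \ref{lem:adm} applies to $(u_K,[b_K,\infty))$.

To decide between (a) and (b) we also need a version with the threshold held at $\beta$:
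\[
\hat U_K:=U^\beta+\frac{\bq-\chi(\beta)}{\psi'(\beta)}\,\psi\quad\text{on }(0,\beta].
\]
It satisfies $\hat U_K\ge g$ and $\hat U_K'(\beta)=\bq$, and it equals $U_K$ when $\ub<\beta$. Set
\[
TK:=\cP^{u_K,b_K}U_K,\qquad \hat TK:=\cP^{0,\beta}\hat U_K .
\]

\begin{proposition}\label{prop:inv}
Let $(U,u,b)$ be $(U_K,u_K,b_K)$ or $(\hat U_K,0,\beta)$, and let $E:=R^{u,b}_\rho U$. Then $U$ and $E$ lie between $c$ and $\ell$ and are non-decreasing, and $U/g$ and $E/g$ are non-increasing. Consequently $T$ and $\hat T$ map $\cK$ into $\cK$.
\end{proposition}

\begin{proof}
Put $y:=\ub\wedge b$. Since $U=g$ on $(y,b]$, it suffices to treat $U$ on $(0,y]$, for $y>0$. There we have $(p-\A)U=\bq f+K$, $U(0+)=c$ and $0\le U'(y)\le\min\{\bq,g'(y)\}$. Lemma \ref{lem:max}(i) and \eqref{barrier} give $c\le U\le\ell$. For constant $\lambda$,
\[
(p-\A)(\lambda-U)=p\lambda-\bq f-K,\qquad
(p-\A)(U-\lambda g)=g\Big[\bq-\lambda p-\bq\,\frac\mu g+\frac Kg+\lambda\frac{\A g}g\Big].
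\]
Apply Lemma \ref{lem:max}(ii) to $\lambda-U$ for all $\lambda>c$, and to $U-\lambda g$ for all $\lambda>1$. As $U\ge c$ and $U\ge g$, this shows that $U$ is non-decreasing and $U/g$ is non-increasing.

The bounds on $E$ follow from \eqref{Rbound}. We have $E'(b)=0$ and
\[
(\rho-\A^u)(\lambda-E)=\rho(\lambda-U),\qquad
(\rho-\A^u)(E-\lambda g)=g\Big[\rho\,\frac Ug-\lambda\rho+\lambda\frac{\A g}g-\lambda\frac{ug'}g\Big].
\]
Lemma \ref{lem:max}(ii), with $\lambda>c$ and $\lambda>0$ respectively, gives the two monotonicity properties of $E$. They are preserved by constant extension beyond $b$ and by integration against $\Lambda$.
\end{proof}

\subsubsection{Comparison and existence}

We isolate the properties that this construction shares with an arbitrary equilibrium. Call $(K,U,u,b)$ a \emph{configuration} if $b\in[\beta,B]$, $(u,[b,\infty))$ is admissible, $U$ is regular on $(0,b)$ with $c\le U\le\ell$, and:
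\begin{enumerate}
\item[(C1)] $(p-\A)U=\bq f+K+u(\bq-g')$ and $u(U-g)=0$ almost everywhere on $(0,b)$;
\item[(C2)] $U(b)=g(b)$ and $U'(b)=\bq$;
\item[(C3)] if $U\le g$ on an interval $[y,b]$ with $y>0$, then $U=g$ on it.
\end{enumerate}
Here $K$ need not belong to $\cK$, and $u$ need not be monotone. For $K\in\cK$, the quadruple $(K,U_K,u_K,b_K)$ is a configuration.

\begin{proposition}\label{prop:comp}
Let $(K,U,u,b)$ be a configuration, and let $\tilde K\in\cK$ satisfy $K\le\tilde K$ on $(0,b)$. Write $\tilde U,\tilde u,\tilde b$ for the objects \eqref{bK} of $\tilde K$. Then $b\le\tilde b$, and on $(0,b)$ we have $U\le\tilde U$ and $u\ge\tilde u$ a.e. Moreover $R^{u,b}_\rho U\le R^{\tilde u,\tilde b}_\rho\tilde U$ for all $\rho>0$. In particular, $T$ is order-preserving.
\end{proposition}

\begin{proof}
Let $\tilde U^b$ and $\tilde\chi$ be the functions $U^b$ and $\chi$ of $\tilde K$. The difference $\eta:=U-\tilde U^b$ vanishes at $0$ and at $b$. On $\{\eta>0\}$ we have $U>g$, so there $u=0$ and $(p-\A)\eta\le0$ almost everywhere. Lemma \ref{lem:max}(i) gives $\eta\le0$. Hence $\eta'(b)\ge0$, that is, $\tilde\chi(b)\le\bq$. It follows that $b\le\tilde b$ and $U\le\tilde U^b\le\tilde U$.

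If $\tilde u\neq0$, then $b=\tilde b=\beta$ and $U\le\tilde U=g$ on $(\ub_{\tilde K},\beta]$. By (C3), $U=g$ on this interval, and (C1) gives
\[
u(\bq-g')=(p-\A)g-\bq f-K\ge m_{\tilde K}=\tilde u(\bq-g')
\]
there. So $u\ge\tilde u$ in all cases. The inequality for the resolvents follows from Lemma \ref{lem:two}(i) and Proposition \ref{prop:inv}.
\end{proof}

\begin{proposition}\label{prop:ex}
If $K\in\cK$ and $TK=K$, then $(u_K,[b_K,\infty))$ is an equilibrium, and its function $Q$ equals $U_K$ on $(0,b_K]$.
\end{proposition}

\begin{proof}
We drop the index $K$. Since $U'=g'$ on $\{u>0\}$, condition (C1) and $K=\cP^{u,b}U$ say that $U$ solves \eqref{Qeq}. So does $Q$. Their difference vanishes at $0$ and has derivative zero at $b$. Lemma \ref{lem:max}(iii), applied with both signs, gives $Q=U$.

Thus $Q\ge g$ on $(0,b]$, with equality on $(\ub,b]$. By \eqref{Vprime}, $V'\le1$, with equality on $\{u>0\}$. Together with Lemma \ref{lem:adm} this proves (I) and (II). For $x\ge b\ge\beta$, convexity gives $g(x)-Q(x)=g(x)-g(b)-\bq(x-b)\ge0$, which is (III).
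\end{proof}

Let $K^*$ be the greatest fixed point of $T$. Let $(u^*,[b^*,\infty))$ be the resulting equilibrium, with functions $V^*$ and $Q^*$. This proves existence.

\subsubsection{Uniqueness}\label{sec:uniq}

Let $(u,\cS)$ be any equilibrium, and write $b:=b_1$.

\step{Step 1. A priori bounds.}
Since $f\ge c$, we have $Q\ge c$ and $V\ge V(0)$. By (E1), $V(x)\le V(0)+x$. In particular $V$ is continuous at $0$. Integrating the second identity of Lemma \ref{lem:renew} over $(0,\infty)$ gives $\bq V(0)=c\,(1+\int\rho^{-1}\Lambda(d\rho))$. Hence \eqref{VQ} implies $Q-c\le\bq\,(V-V(0))$, and so
\begin{equation}\label{apriori}
c\le Q\le\ell\quad\text{outside }\cS .
\end{equation}

Suppose that $b_n=\infty$. For large $x$, let $\tau$ be the exit time of the uncontrolled process from $(x/2,2x)$. Linear growth of the coefficients gives $x^2/4\le\E_x(X_\tau-x)^2\le Cx^2\E_x\tau$, with $C$ independent of $x$. By Corollary \ref{cor}(i) and \eqref{apriori},
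\[
0\le\E_xV(X_\tau)\le V(0)+x-\big(f(x/2)-\ell(2x)\big)\E_x\tau .
\]
This fails for large $x$, because $f\ge g$ is superlinear. Hence $b_n<\infty$.

If $b=0$, then $Q=\ell>g$ near $0$, contrary to (III). Thus $0<b<\infty$. Corollary \ref{cor}(iii) gives $b\ge\beta$ and $g(b)=Q(b)\le\ell(b)$, so $b\le B$.

\step{Step 2. Domination by $K^*$.}
Started below $b$, the state never exceeds $b$. So there the strategy acts as $(u\mathbf 1_{(0,b)},[b,\infty))$. Put $K:=\cP Q$ on $(0,b)$. By Corollary \ref{cor}(i), almost everywhere on $\{u>0\}$ we have $Q=g$, and hence $Q'=g'$. Therefore \eqref{Qeq}, Corollary \ref{cor} and Step 1 show that $(K,Q,u,b)$ is a configuration.

The set $\{\tilde K\in\cK:\tilde K\ge K\text{ on }(0,b)\}$ contains $(p-\bq)\ell$ by \eqref{Rbound}, and it is a complete lattice. By Proposition \ref{prop:comp}, $T$ maps it into itself. It thus contains a fixed point, and so $K\le K^*$ on $(0,b)$.

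\step{Step 3. Equality below $b$.}
Apply Proposition \ref{prop:comp} with $\tilde K=K^*$. Together with Corollary \ref{cor}(i) and (I), it provides all hypotheses of Lemma \ref{lem:two}(ii). Hence $b\le b^*$, and $V=V^*$, $Q=Q^*$ and $K=K^*$ on $(0,b)$. Since $g'=\bq$ only at $\beta$, (C1) gives $u=u^*$ almost everywhere on $(0,b)$.

Suppose that $b<b^*$. We have $(V^*)'(b)=1$ and $Q^*\ge g$ on $(0,b^*]$, so \eqref{Vprime} forces $Q^*=g$ on $[b,b^*]$. Then $g'(b^*)=\bq$, so $b^*=\beta\le b$, a contradiction. Thus $b=b^*$.

\step{Step 4. Monotonicity of the expected costs.}
On $(0,b)$ the function $(q-\A^{u^*})(\lambda-w_q)=q\lambda-f-u^*$ is non-increasing, and $w_q\ge w_q(0)=c/q$. Lemma \ref{lem:max}(ii), for all $\lambda>c/q$, shows that $w_q$ is non-decreasing on $[0,b]$. For $q<q'$ put
\[
\eta:=w_q-w_{q'}-\frac{q'-q}{q'}\,w_q(b).
\]
Then $\eta(0)\le0$, $\eta'(b)=0$ and $(q'-\A^{u^*})\eta=(q'-q)(w_q-w_q(b))\le0$. So $\eta(b)\le0$ by Lemma \ref{lem:max}(i). This says that $q\mapsto qw_q(b)$ is non-decreasing.

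\step{Step 5. The strong action region is connected.}
Suppose that $n\ge2$. Then $b_2<\infty$ by Step 1. Take $x\in(a_1,b_2)$, and let $\tau$ be the time at which the state arrives at $a_1$. Since $w_q(a_1)-a_1=w_q(b)-b$, formula \eqref{FK} gives
\[
w_q(x)-w_q(a_1)-(x-a_1)=\E_x\int_0^\tau e^{-qt}\big[g(X_t)-q(X_t-b)-qw_q(b)\big]dt .
\]
By Step 4, the bracket is non-increasing in $q$, and so is $e^{-qt}$. Two non-increasing functions have non-negative covariance under $F$. Using $Q(b)=g(b)$, we obtain
\[
V(x)-V(a_1)-(x-a_1)\ge\E_x\int_0^\tau h(t)\big[g(X_t)-g(b)-\bq(X_t-b)\big]dt .
\]
The right-hand side is positive, since $X_t>b\ge\beta$ and $g$ is strictly convex. This contradicts (E1). Hence $(u,\cS)=(u^*,[b^*,\infty))$.

\subsubsection{The type of the threshold}

\step{Step 1. The criterion.}
The map $\hat T$ is order-preserving. Indeed, for $K\le\tilde K$, Lemma \ref{lem:max}(i) applies to $\hat U_K-\hat U_{\tilde K}$, because $\hat U_K>g$ wherever this difference is positive. Let $\hat K$ be the greatest fixed point of $\hat T$, and put $\Delta:=\hat U_{\hat K}-Q_\beta$. By \eqref{Uy} and \eqref{Qeq},
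\begin{equation}\label{Delta}
(p-\A)\Delta=\cP^{0,\beta}\Delta+m_{\hat K}\mathbf 1_{(\ub_{\hat K},\beta)},\qquad\Delta(0)=0,\qquad\Delta'(\beta)=0 .
\end{equation}

Suppose first that $\ub_{\hat K}<\beta$. Lemma \ref{lem:max}(iii) gives $\Delta\ge0$. If $\Delta(\beta)=0$, then \eqref{Delta} makes $\Delta''$ negative near $\beta$, so $\Delta<0$ there, which is impossible. Hence $Q_\beta(\beta)<\hat U_{\hat K}(\beta)=g(\beta)$. Lemma \ref{lem:two}(i) gives $T\hat K\le\hat T\hat K=\hat K$, so $T$ has a fixed point $K\le\hat K$. By Propositions \ref{prop:comp} and \ref{prop:ex} and uniqueness, $u^*=u_K\ge u_{\hat K}$. Thus $u^*\ne0$.

Suppose next that $\ub_{\hat K}\ge\beta$. Lemma \ref{lem:max}(iii) gives $\Delta=0$, so $Q_\beta(\beta)\ge g(\beta)$. Assume that $u^*\ne0$. Then $Q^*=\hat U_{K^*}$ on $(0,\beta]$, and $K^*=TK^*\le\hat TK^*$ by Lemma \ref{lem:two}(i). Hence $K^*\le\hat K$ and $Q^*\le Q_\beta$. The two parts of Lemma \ref{lem:two} now give $Q^*=Q_\beta$ and $K^*=\hat K$ on $(0,\beta)$. By (C1), $u^*(\bq-g')=(p-\A)Q_\beta-\bq f-\hat K=0$, a contradiction. Thus $u^*=0$.

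Together, the two cases show that $u^*\ne0$ if and only if $Q_\beta(\beta)<g(\beta)$.

\step{Step 2. The explosion.}
Let $u^*\neq0$. The positivity, continuity and strict monotonicity in (b) follow from \eqref{bK}. The function $m_{K^*}$ is locally Lipschitz, and by Lemma \ref{lem:ub} and \eqref{VQ},
\[
0<m_{K^*}(\beta)=Q_2(\beta)-\bq g(\beta)-\tfrac12\sigma^2(\beta)g''(\beta).
\]
Since $\bq-g'(x)=g''(\beta)(\beta-x)+O((\beta-x)^2)$, we obtain \eqref{kappa}. In particular $\int^\beta u^*=\infty$, so the control is absolutely continuous by Lemma \ref{lem:adm}.

Near $\beta$, the scale density $s'_{u^*}$ is comparable to $(\beta-x)^{-\kappa}$, and the speed density to $(\beta-x)^{\kappa}$. The speed measure is thus finite near $\beta$. By Feller's test \cite[Section 5.5]{KS}, $\beta$ is accessible exactly when $s'_{u^*}$ is integrable near $\beta$, that is, when $\kappa<1$. This completes the proof of Theorem \ref{thm:main}. \qed

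\section{Case studies with strong, accessible and inaccessible thresholds}\label{sec:case}

We return to the inventory problem of \cite[Section 5]{BLR}:
\[
dX_t=\sigma X_t\,dW_t-dD_t,\qquad f(x)=\tfrac12x^2,\qquad x\in(0,\infty).
\]
Assumption \ref{ass:shape} holds for every $F$, and $\beta=\bq$. The restriction $q>\sigma^2$ of \cite{BLR} is not needed. Let $\gamma(q):=\frac12\big(1+\sqrt{1+8q/\sigma^2}\big)>1$.

Dividing $X$, $D$ and $q$ by $\sigma^2/2$, and multiplying time by $\sigma^2/2$, changes all costs by a common factor and leaves $\gamma$ unchanged. We therefore take $\sigma^2=2$, so that $q=\gamma(\gamma-1)$.

\subsection{Arbitrary weighted discount functions}

\begin{theorem}\label{thm:gbm}
The unique equilibrium has a strong threshold if and only if
\begin{equation}\label{crit}
\int(\gamma-1)\,dF\ \ge\ \int\gamma(\gamma-1)\,dF\cdot\int\frac{dF}{\gamma+1}.
\end{equation}
In that case $b^*=\int(\gamma-1)\,dF\big/\int(\gamma+1)^{-1}dF$. Otherwise it has a mild threshold at $\bq$.
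\end{theorem}

\begin{proof}
On an initial interval where no control is exerted, $w_q$ is a bounded solution of $x^2w''-qw+\frac12x^2=0$. So $w_q=Cx^\gamma+x^2/(2(q-2))$ if $q\ne2$, and $w_q=Cx^2-\frac16x^2\log x$ if $q=2$. In both cases
\begin{equation}\label{ricc}
w_q''(x)=\frac{\gamma-1}{x}\,w_q'(x)-\frac1{\gamma+1}.
\end{equation}
For reflection at a point $b$, this gives
\begin{equation}\label{refl}
\frac{Q(b)-g(b)}{b^2}=V''(b-)=\frac1b\int(\gamma-1)\,dF-\int\frac{dF}{\gamma+1}.
\end{equation}
Taking $b=\beta$ turns the criterion of Theorem \ref{thm:main} into \eqref{crit}. Corollary \ref{cor}(iii) determines $b^*$.
\end{proof}

An integral inequality of a similar kind governs smooth pasting in the stopping problem of \cite{TWZ}.

\subsection{Two discount rates: The complete phase diagram}

Let $F$ put mass $\frac12$ on each of $q_1<q_2$, so that $\beta=\frac12(q_1+q_2)$. Write $\gamma_i:=\gamma(q_i)$ and
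\[
\Sigma:=\gamma_1+\gamma_2,\qquad M:=(\gamma_1-1)(\gamma_2-1),\qquad N:=(\gamma_1^2-1)(\gamma_2^2-1).
\]
The rate \eqref{rate} below is a simplified form of the candidate constructed in \cite[Section 5.2]{BLR}, which was verified there for large $q_2$.

\begin{theorem}\label{thm:two}
For each $q_1>0$ there are numbers $q_1<q_*<q^*<\infty$ such that the threshold of the unique equilibrium is
\begin{enumerate}[\rm(i)]
\item strong if $q_1<q_2\le q_*$;
\item mild and accessible if $q_*<q_2<q^*$;
\item mild and inaccessible if $q_2\ge q^*$.
\end{enumerate}
The number $q_*$ is the unique $q_2>q_1$ with $(\gamma_2-\gamma_1)^2=\Sigma-4/\Sigma$. For $q_2>q_*$,
\begin{equation}\label{rate}
\ub=\frac N{\beta-2},\qquad u^*(x)=\frac{\frac12(\beta-2)x^2-q_1q_2x+\frac12M^2\ub}{\beta-x},\qquad x\in(\ub,\beta),
\end{equation}
and, with $\omega:=1-\ub/\beta$,
\begin{equation}\label{kap2}
\kappa=\frac M\beta(1+\Sigma\omega)+\frac{\beta-2}2\,\omega^2 .
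\end{equation}
This is strictly increasing in $q_2$, and $q^*$ is the value at which $\kappa=1$. In case {\rm(ii)}, no admissible strategy in the sense of \cite{BLR} is an equilibrium.
\end{theorem}

\begin{proof}
Put $\delta:=\gamma_2-\gamma_1$, $P:=\gamma_1\gamma_2$, $d:=\frac12(q_2-q_1)$ and $w_i:=w_{q_i}$. Then
\[
4P=\Sigma^2-\delta^2,\quad 4\beta=\Sigma^2-2\Sigma+\delta^2,\quad 2d=\delta(\Sigma-1),\quad N=M(P+\Sigma+1),\quad q_1q_2=MP .
\]

\step{Step 1. The value $q_*$.}
Inequality \eqref{crit} reads $(\Sigma-2)(P+\Sigma+1)\ge\beta(\Sigma+2)$, which simplifies to $\delta^2-\Sigma+4/\Sigma\le0$. With $\Sigma=2\gamma_1+\delta$, the left-hand side is convex in $\delta$, negative at $\delta=0$, and tends to infinity. So it has exactly one positive zero. This defines $q_*$ and proves (i).

\step{Step 2. The rate.}
Let $q_2>q_*$. On $(\ub,\beta)$ we have $V'=1$ and $Q'(x)=x$, so
\[
w_1'(x)=\frac{q_2-x}d,\qquad w_2'(x)=\frac{x-q_1}d .
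\]
Since $w_2$ is non-decreasing by Step 4 of Section \ref{sec:uniq}, we have $\ub\ge q_1>0$. By Corollary \ref{cor}(i), $V''(\ub)=0$. With \eqref{ricc} this becomes
\[
\frac{2(M+\ub)}{\Sigma-1}=\frac{(\Sigma+2)\,\ub}{P+\Sigma+1},\qquad\text{that is,}\qquad(\beta-2)\,\ub=N .
\]
In particular $\beta>2$. Let $m(x):=(\beta-x)u^*(x)$. By \eqref{odes}, $m=d\,(x^2w_1''+\frac12x^2-q_1w_1)$. Hence $m'(x)=(\beta-2)x-q_1q_2$ on $(\ub,\beta)$, and by \eqref{ricc},
\[
m(\ub+)=d\,\ub^2\big(w_1''(\ub+)-w_1''(\ub-)\big)=\ub\Big[\frac{(\beta-2)\ub}{\gamma_1+1}-(\gamma_1-1)q_2\Big]=M\ub .
\]
This gives \eqref{rate}. We have $\kappa=m(\beta-)/\beta^2$ and $m'(\ub+)=M(\Sigma+1)$. Expanding the quadratic $m$ about $\ub$ gives \eqref{kap2}.

\step{Step 3. Monotonicity of $\kappa$.}
Dots denote derivatives with respect to $t:=\gamma_2-1$, so that $q_2=t(t+1)$ and $\dot\beta=t+\frac12$. Put $\zeta:=d/(\beta t)>0$. From $1-\omega=N/(\beta(\beta-2))$ we get
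\[
\frac{\dot\omega}{1-\omega}=\frac{\dot\beta}{\beta}+\frac{\dot\beta}{\beta-2}-\frac{2t+2}{t(t+2)}>\frac{2t+1}\beta-\frac{2t+1}{q_2}=\frac{2t+1}{t+1}\,\zeta>\zeta .
\]
The logarithmic derivative of $M/\beta$ is $(t-2d)/(2\beta t)>-\zeta$. Differentiate \eqref{kap2} and discard the positive terms that come from differentiating the factors $\Sigma$ and $\beta-2$. This gives
\[
\dot\kappa>\frac{M\zeta}\beta\big[-(1+\Sigma\omega)+\Sigma(1-\omega)\big]+(\beta-2)\omega(1-\omega)\zeta=\frac{M\zeta}\beta\,(\Sigma-1+M\omega)>0 .
\]

\step{Step 4. The value $q^*$.}
The identity $4(\beta(\beta-2)-N)=(\Sigma-1)(\Sigma\delta^2-\Sigma^2+4)$ shows that $\omega\to0$ as $q_2\downarrow q_*$. So $\kappa$ tends to the value of $M/\beta$ at $q_*$. This value is less than $1$, because $2M\le(\gamma_1-1)^2+(\gamma_2-1)^2<2\beta$. As $q_2\to\infty$, we have $\omega\to1$ and $\kappa\to\infty$. Thus $\kappa=1$ at exactly one $q^*>q_*$, and Theorem \ref{thm:main} gives (ii) and (iii).

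Finally, by Remark \ref{rem:same} and uniqueness, an equilibrium in the sense of \cite{BLR} must equal $(u^*,[\beta,\infty))$. In case (ii) the rate of this strategy tends to infinity at an accessible point, which \cite{BLR} does not admit.
\end{proof}

For example, $\sigma^2=2$, $q_1=6$ and $q_2=30$ give
\[
u^*(x)=\frac{8x^2-180x+875}{18-x}\quad\text{on }\big(\tfrac{35}2,18\big),\qquad\kappa=\frac{227}{324}<1 .
\]
For the values $\sigma^2=0.16$ and $q_1=0.2$ used in the figures of \cite{BLR}, one finds numerically $q_*\approx1.36$ and $q^*\approx1.61$.

\begin{remark}[Convexity alone does not suffice]\label{rem:needed}
Let $q_2>q_*$. Perturb $f(x)=\frac12x^2$ smoothly near $\beta$, by at most $\eps$ in the uniform norm, so that $f''>0$, $f'(\beta)=\bq$, and $f''(\beta)$ is very large. Assumption \ref{ass:shape}{\rm(i)} still holds, but neither alternative of Theorem \ref{thm:main} is possible.

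A strong threshold $b$ would need $b\ge\beta$ and $Q(b)=f(b)$, by Corollary \ref{cor}{\rm(iii)}. The perturbation changes $Q(b)-f(b)$ by at most $2\eps$, so by \eqref{refl} this difference stays negative for all $b\ge\beta$ if $\eps$ is small. A rate that is positive on a left neighbourhood of $\beta$ would give $Q=f$ there. By \eqref{odes} and $Q_2\le q_2Q$, it would then satisfy $u(\bq-f')\le(q_2-\bq)f-x^2f''<0$ near $\beta$, which is impossible.
\end{remark}

\appendix
\section{Appendix}

\begin{proof}[\bf Proof of Lemma \ref{lem:renew}]
In this proof a hat denotes the Laplace transform. The function $\hat k(z)=\int q(z+q)^{-1}dF(q)$ is a non-zero Stieltjes function. The reciprocal of such a function is a complete Bernstein function \cite[Theorems 6.2 and 7.3]{SSV}. That is,
\[
\frac{\bq}{\hat k(z)}=c_1+c_2z+\int\frac z{z+\rho}\,\Lambda(d\rho),\qquad z>0,
\]
with $c_1,c_2\ge0$ and a measure $\Lambda\ge0$ on $(0,\infty)$ that integrates $(1+\rho)^{-1}$. Since $\hat k(0+)=1$, we have $c_1=\bq$. As $z\to\infty$,
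\[
\frac{\bq}{\hat k(z)}-z=\frac{\int q^2(z+q)^{-1}dF}{\int q(z+q)^{-1}dF}\longrightarrow p .
\]
Hence $c_2=1$ and $\Lambda$ has mass $p-\bq$. The representation can now be written in the two forms
\[
\bq-z\hat k=(p-\hat\pi)\hat k,\qquad \bq\,\frac{1-\hat k}{z}=\Big(1+\int\frac{\Lambda(d\rho)}{z+\rho}\Big)\hat k .
\]
These are the Laplace transforms of the two asserted identities.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:adm}]
Extend $\mu$ and $\sigma$ to Lipschitz functions on $\mathbb R$, and put $u=0$ on $(-\infty,0]$. Let $\Phi(x):=\int_0^xu$ for $x\le b$, and $\Phi(x):=\infty$ for $x>b$. This function is convex and lower semicontinuous, and its domain has non-empty interior.

By C\'epa's theorem \cite{Cepa} for the maximal monotone operator $\partial\Phi$, for each $x\le b$ there is a unique continuous strong solution $(X,D)$ of \eqref{X} with the following properties: $X\le b$, $D$ has finite variation, and $(X_t-y)(dD_t-y^*dt)\ge0$ whenever $y^*\in\partial\Phi(y)$. Thus, for $y<b$, we have $dD\ge u(y)\,dt$ on $\{X>y\}$ and $dD\le u(y)\,dt$ on $\{X<y\}$.

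Stop the solution at $0$. Before that time, $X$ spends no time in a countable set. So $D$ is non-decreasing and $dD=u(X)\,dt$ on $\{X<b\}$, which is \eqref{D}. Any two solutions of \eqref{X} and \eqref{D} satisfy $(X-\tilde X)(dD-d\tilde D)\le0$ before absorption. Pathwise uniqueness follows from Gronwall's lemma.

The function $f=g-\mu$ is Lipschitz on $[0,b]$, say with constant $C$. From $\E_x[X_t+D_t]\le x$ we get $0\le qw_q(x)-c\le(C+q)x$. This gives admissibility and continuity at $0$.

Let $\mathcal L^y_t$ be the semimartingale local time of $X$, taken c\`adl\`ag in $y$. It vanishes for $y\ge b$. Its jump at $b$ is twice the integral of $\mathbf 1_{\{X=b\}}$ against the finite variation part of $X$ \cite[Theorem VI.1.7]{RY}. Hence $\mathcal L_t^{b-}=2L_t$. The occupation times formula gives
\[
\int_0^bu(y)\mathcal L^y_t\,dy=\int_0^t(u\sigma^2)(X_s)\,ds\le D_t\sup_{(0,b]}\sigma^2<\infty .
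\]
If $\int^bu=\infty$, this forces $\mathcal L_t^{b-}=0$, so $L=0$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:max}]
(i) If $\eta$ is positive somewhere, there is $x_1\in(y,b)$ with $\eta(x_1)>0$ and $\eta'(x_1)>0$. As long as $\eta>0$ we have $\A^u\eta\ge0$, so $\eta'/s_u'$ is non-decreasing. Therefore $\eta$ stays positive on $[x_1,b)$, and $\eta'\ge\eta'(x_1)s_u'/s_u'(x_1)$ there. Since $u\ge0$, this lower bound stays away from zero. Hence $\eta(b)>0$ and $\eta'(b)>0$, contrary to the hypothesis.

(ii) Suppose that such points exist, and let $(y_1,y_2)$ be the component of $\{\eta<0\}$ containing $x_1$. Then $\eta$ vanishes at both endpoints, and $y_2<x_2$. Part (i), applied to $-\eta$ on $[y_1,y_2]$, shows that $(\rho-\A^u)\eta<0$ on a subset of positive measure. By hypothesis, the same then holds almost everywhere on $(y_2,b)$. Part (i) on $[y_2,b]$ gives $\eta(x_2)\le0$, a contradiction.

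(iii) Let $C:=\max\eta^+$. Then $\cP^{u,b}\eta\le(p-\bq)C$, so part (i) applies to $\eta-(p-\bq)C/p$ with $\rho=p$. It gives $C\le(p-\bq)C/p$, and hence $C=0$.
\end{proof}

\end{document}
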